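\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond the Newsvendor:\\ The Sharp Value of Contextual Data for Convex Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

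\begin{document}
\maketitle

\begin{abstract}
We ask how much a dataset is worth to a decision-maker who faces a general convex problem. Exact answers are available for the Newsvendor loss, but for the class of convex Lipschitz losses the minimax regret has been known only up to constant factors. We close this gap. For $G$-Lipschitz losses and actions in a Euclidean ball of radius $\rho$ of arbitrary dimension, the number of i.i.d.\ samples that is necessary and sufficient for expected regret $\epsilon$ is $\lceil\frac{\sigma}{4}(G\rho/\epsilon)^2\rceil$, \emph{give or take one sample}. Here $\sigma=\prod_{k\ge1}k^{2^{-k}}=1.6616\ldots$ is Somos's constant. Stochastic gradient descent needs about $2.4$ times as many samples. We then let each sample come from its own context, at dissimilarity $d_i$ from the context of the decision. For every configuration of contexts, the minimax regret equals the root $h$ of $\sum_i((h-d_i)^+)^2=\frac{\sigma}{4}(G\rho)^2$, up to an explicit relative error that vanishes with $h/(G\rho)$. The upper bounds are achieved by a new policy that solves Weighted Empirical Risk Minimization problems on nested random subsamples. The lower bounds hold against all policies. Neither side uses concentration inequalities.

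\medskip
\noindent\textbf{keywords:} stochastic convex optimization, minimax regret, sample complexity, weighted empirical risk minimization, contextual data, bagging
\end{abstract}

\section{Introduction}

A grocer who opens a new store has to divide its storage capacity among thousands of products. The store has no sales history. The chain has records from other locations, some of which resemble the new one and some of which do not. How good a decision can these records support, and how should they be used?

For a single product with underage and overage costs, this is the contextual Newsvendor problem. \citet{BMM23} computed the exact worst-case regret of Weighted Empirical Risk Minimization (Weighted ERM) in that problem, for every configuration of past contexts, and found that the usual guarantees overstate data requirements by orders of magnitude. Their analysis rests on the fact that a Newsvendor decision is a quantile. They ask whether similarly sharp results can be obtained for other classes of decision problems.

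The first class one would want to understand is stochastic convex optimization with Lipschitz losses. It contains the grocer's problem, multi-product inventory problems with transshipment, and linear quantile regression. With $n$ i.i.d.\ samples, its minimax regret has been known to be of order $1/\sqrt n$ since \citet{NY83}. A rate, however, does not tell the decision-maker how many samples to collect. Nor does it say whether the standard algorithms extract all that the samples contain, or how many records from a distant store make up for one from a similar store. This paper answers these three questions for the class as a whole.

\subsection{Main Contributions}

We measure the value of a dataset by the smallest expected regret that can be guaranteed with it in every convex Lipschitz problem. All policies are allowed, so they may inspect each sampled loss function in full and reuse it at will. We take the Lipschitz constant and the radius of the action set to be one, and we write
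\begin{equation}\label{eq:somos}
\sigma=\prod_{k\ge1}k^{2^{-k}}=\sqrt{1\sqrt{2\sqrt{3\cdots}}}=1.661687\ldots,
\qquad \kappa=\frac{\sqrt\sigma}{2}=0.6445\ldots
\end{equation}
The number $\sigma$ is Somos's quadratic recurrence constant \citep[p.~446]{Finch03}.

\subsubsection{Performance characterization: matching bounds over all policies}

Our main results are Theorems~\ref{thm:iid} and~\ref{thm:context}. They can be summarized as follows.

\begin{theorem*}[Main result, informal version]
With $n\ge2$ i.i.d.\ samples, the minimax regret of stochastic convex optimization lies between $\kappa/\sqrt{n+1/2}$ and $\kappa/\sqrt{n-1}$. With independent samples at dissimilarities $d_1,\dots,d_n$, it lies between $h(1-3h^{2/3})$ and $h(1+3h)$, where $h$ solves $\sum_i((h-d_i)^+)^2=\kappa^2$.
\end{theorem*}

Both sides of the proof are organized around \emph{interactions} between samples. In high dimension, a group of $j$ loss functions can reveal information about the optimal action that no smaller group reveals. Nature chooses how much information to place at each order $j$. The decision-maker can damp the effect of high orders by averaging over subsamples, at the price of using less data in each fit.

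For the upper bound, we solve regularized Weighted ERM problems on random subsamples, and center each regularizer at solutions obtained from smaller subsamples. We choose the subsampling rates so that all orders of interaction are equally costly. This requirement is Somos's recurrence, and a key step is to show that probability laws satisfying it exist (Lemma~\ref{lem:laws}). The analysis then reduces to one quadratic inequality (Proposition~\ref{prop:tradeoff}).

For the lower bound, we construct noiseless linear systems with a prescribed amount of information at each order (Lemma~\ref{lem:hard}). Each dataset is invariant under a hidden rotation, and the direction that this rotation moves matters for the loss of a fresh sample. The sequence that tunes the policy also tunes the hard instance, and the two bounds meet.

\subsubsection{New insights on learning behavior}

First, reusing data has a precise worst-case value. Stochastic gradient descent (SGD) cannot be improved by deterministic methods that query one subgradient per sample. Unrestricted reuse divides the required sample size by $4/\sigma=2.407\ldots$ as the target regret shrinks, and no policy does better.

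Second, relevance and quantity trade off through one formula. For a small target regret $\epsilon$, a sample at dissimilarity $d$ is worth $((1-d/\epsilon)^+)^2$ perfectly relevant samples. The corresponding weights form a triangular kernel in the dissimilarity.

Third, the formula gives sharp answers in the two scenarios studied by \citet{BMM23}. When all samples have a small dissimilarity $\zeta$, the minimax regret is close to $\zeta+\kappa/\sqrt n$. When the distribution drifts by $\Delta$ per period, it is asymptotic to $(3\sigma\Delta/4)^{1/3}$.

\subsection{Literature review}

\noindent\textbf{Exact analyses of data-driven decisions.}
\citet{BM23} obtain the exact worst-case relative regret of ERM, and a minimax policy, for the Newsvendor with i.i.d.\ data. \citet{BMM23} treat contexts and Weighted ERM, and we adopt their fixed-design view of context-dependent regret. Later exact analyses cover censored demand \citep{KM26} and risk aversion \citep{BR26}, still within the Newsvendor problem. \citet{BMM22} study general losses under heterogeneity in the limit of infinitely many samples. Our results are finite-sample and concern a whole class of losses. They describe the hardest member of that class, and a particular loss such as the Newsvendor's can be easier.

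\medskip\noindent\textbf{Stochastic convex optimization.}
SGD achieves regret $1/\sqrt{n+1}$, and the rate is optimal \citep{NY83,NJLS09,ABRW12}. Unregularized ERM has no dimension-free guarantee, while regularized ERM achieves the optimal rate \citep{SSSS09}. See \citet{Feldman16}, \citet{CLY23} and \citet{BL26} for the role of the dimension. Exact worst-case values are known in several first-order models, including nonsmooth minimization \citep{DT16} and SGD on smooth problems \citep{GS26}. Those results restrict how the losses are accessed. We are not aware of an earlier determination of the minimax regret over all policies, even asymptotically and with i.i.d.\ data.

\medskip\noindent\textbf{Stability and subsampling.}
Our upper bound builds on the replace-one argument of algorithmic stability \citep{BE02}, on bagging \citep{Breiman96}, and on the orthogonal decomposition of \citet{Hoeffding48} and \citet{ES81}. \citet{BS06} study how bagging acts on interaction terms, and \citet{SBW24} prove that it stabilizes any bounded algorithm. Regularizing toward earlier solutions is a familiar proximal device; see, e.g., \citet{AZ18}. Our contribution lies in the recursion over nested subsamples, its tuning, and the matching instances.

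\medskip\noindent\textbf{Heterogeneous data.}
Discrepancy-based upper bounds for non-identical samples appear in \citet{MM12} and \citet{KL19}. Minimizing a weighted bias plus the Euclidean norm of the weights is known to produce triangular weights \citep{AL16}. Cube-root rates under drift are also classical \citep{BL97,BGZ15}. We identify the coefficient that makes this tradeoff asymptotically tight against all policies, uniformly over configurations.

\subsection{Notation and proofs}
We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices. For independent $y_1,\dots,y_n$, let $\E_i$ denote integration over $y_i$ alone. A square-integrable vector-valued function $f$ of these variables has the Hoeffding decomposition
\[
f=\sum_{T\subseteq[n]}[f]_T,\qquad [f]_T=\prod_{i\in T}(I-\E_i)\prod_{i\notin T}\E_i\,f .
\]
Its components are orthogonal in $L^2$, and $f-\E_if=\sum_{T\ni i}[f]_T$. If $f$ depends only on $(y_i)_{i\in S}$, then $[f]_T=0$ unless $T\subseteq S$. \emph{Complete proofs are given in the Appendix.}

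\section{Problem Formulation}

A \emph{convex decision problem} is a triple $(\A,\mathcal Y,\ell)$. The action set $\A$ is a nonempty compact convex subset of a ball of radius $\rho$ in a Euclidean space of any finite dimension. The outcome set $\mathcal Y$ is a measurable space. The loss $\ell:\A\times\mathcal Y\to\mathbb R$ is bounded and measurable, and each $\ell(\cdot,y)$ is convex and $G$-Lipschitz. For a distribution $F$ on $\mathcal Y$, the expected loss and the regret of an action are
\[
L(a,F)=\E_{y\sim F}[\ell(a,y)],\qquad R(a,F)=L(a,F)-\min_{a'\in\A}L(a',F).
\]
By translating and rescaling, we assume that $G=1$ and that $\A$ lies in the unit ball centered at the origin. Regrets and dissimilarities are thus expressed in units of $G\rho$.

\medskip\noindent\textbf{Data-generation process.}
The contexts $\mathbf x=(x_0,x_1,\dots,x_n)$ are fixed and observed. The decision is evaluated under an unknown distribution $F_0$ attached to $x_0$. The data $\mathbf y=(y_1,\dots,y_n)$ are independent, with $y_i\sim F_i$. Contexts enter through known dissimilarities $d_i=d(x_0,x_i)\in[0,\infty)$.

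\begin{definition}[Local condition]\label{def:local}
The distributions $F_0,\dots,F_n$ satisfy the local condition if some minimizer $a^*$ of $L(\cdot,F_0)$ satisfies
\begin{equation}\label{eq:local}
R(a,F_0)\le L(a,F_i)-L(a^*,F_i)+d_i\qquad\text{for all }a\in\A,\ i\in[n].
\end{equation}
They satisfy the two-sided local condition if, for each $i$, the maximum and the minimum of $L(\cdot,F_0)-L(\cdot,F_i)$ over $\A$ differ by at most $d_i$.
\end{definition}

Condition \eqref{eq:local} says that context $i$ understates the regret of any action by at most $d_i$. It is implied by the two-sided condition, which is a form of the discrepancy of \citet{MM12}. For the Newsvendor loss on $[0,1]$ with unit costs summing to one, $L(\cdot,F_0)-L(\cdot,F_i)$ has derivative $F_0-F_i$ almost everywhere. Hence the Kolmogorov and Wasserstein conditions of \citet{BMM23} each imply both versions of Definition~\ref{def:local}.

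\medskip\noindent\textbf{Data-driven policy and objective.}
A policy $\pi$ is a measurable, possibly randomized, map from contexts and data to $\A$. Its worst-case regret $\Reg_n(\pi,\mathbf x)$ is the supremum of $\E[R(\pi(\mathbf x,\mathbf y),F_0)]$ over distributions satisfying \eqref{eq:local}. We study
\begin{equation}\label{eq:minimax}
\Reg_n^*(\mathbf x)=\sup_{(\A,\mathcal Y,\ell)}\ \inf_\pi\ \Reg_n(\pi,\mathbf x).
\end{equation}
The policy in \eqref{eq:minimax} may be tailored to the problem. We write $\Reg_n^{\mathrm{iid}}$ for the same quantity when Nature is restricted to $F_0=F_1=\dots=F_n$.

\medskip\noindent\textbf{Focal class of policies: Recursive Weighted ERM.}
A single family of policies will be nearly optimal for \eqref{eq:minimax}. Its parameters are a probability vector $w$ on $[n]$, a step size $\eta>0$, a cutoff $\tau\in(0,1)$, positive integers $M$ and $K$, two random variables $P,\Theta\in(0,1)$, and a bounded measurable function $Z:[0,1]\to[1,\infty)$. We set $\bar Z=\E[Z(P)\one\{P>\tau\}]$ and always take $\tau$ small enough that $\bar Z>0$.

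\begin{definition}[Recursive Weighted ERM]\label{def:policy}
For a rate $p\in[0,1]$ and a set $S\subseteq[n]$, the procedure $\Fit(p,S)$ returns $0$ if $p\le\tau$. Otherwise, independently for $l=1,\dots,M$, it draws a copy $\Theta_l$ of $\Theta$, forms $S^l$ by keeping each element of $S$ independently with probability $\Theta_l$, and computes $u_l=\Fit(\Theta_lp,S^l)$. It then returns
\begin{equation}\label{eq:fit}
\argmin_{a\in\A}\ \eta\sum_{i\in S}w_i\,\ell(a,y_i)+\frac1{2M}\sum_{l=1}^MZ(\Theta_lp)\,\|a-u_l\|^2 .
\end{equation}
A \emph{run} draws an index $i\sim w$ and, independently, a rate $p$ with density $Z(p)\one\{p>\tau\}/\bar Z$ with respect to the law of $P$. It puts $i$ in $S$, adds every other index independently with probability $p$, and returns $\Fit(p,S)$. The policy plays the average of $K$ independent runs on the same data.
\end{definition}

\section{Main Results: Policies and Performance Characterization}\label{sec:main}

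Section~\ref{sec:classical} explains why the classical arguments cannot determine \eqref{eq:minimax}. Section~\ref{sec:upper} analyzes Recursive Weighted ERM. Section~\ref{sec:lower} constructs the matching instances and states the two main theorems.

\subsection{Limitation of classical arguments}\label{sec:classical}

One classical route bounds the gap between empirical and expected losses uniformly over actions. For convex Lipschitz losses in high dimension, this gap need not vanish \citep{SSSS09}.

A second route is stochastic approximation. Projected SGD with step size $\eta$ produces $n+1$ iterates from $n$ i.i.d.\ samples, and the standard analysis bounds the regret of their average by $\frac{1}{2\eta(n+1)}+\frac\eta2$. The best step size gives $1/\sqrt{n+1}$. This analysis has no slack: in high dimension, no deterministic method that makes $n$ first-order queries guarantees less, even without noise \citep[Appendix~A]{DT16}.

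That lower bound concerns access to the losses. If there is no noise, one sample reveals the whole objective to an unrestricted policy. To determine \eqref{eq:minimax}, we need a policy that reuses samples without overfitting, and instances that stay hard when the sampled losses are fully visible.

\subsection{Upper bounds: balancing all orders of interaction}\label{sec:upper}

We first choose $P$, $\Theta$ and $Z$. Fix $\delta\in[0,1]$. We will take $\delta=0$ for i.i.d.\ data and a small positive $\delta$ otherwise. Define $\omega(z)=z(1+\delta z)$ and
\begin{equation}\label{eq:moments}
\sigma_\delta=\prod_{k\ge1}\omega(k)^{2^{-k}},\qquad
m_j=\prod_{k\ge1}\Big(\frac{\omega(k)}{\omega(j+k)}\Big)^{2^{-k}},\qquad
Z(p)=\sum_{j\ge0}\frac{(p/2)^j}{m_j}.
\end{equation}

\begin{lemma}\label{lem:laws}
There are independent random variables $P,\Theta\in(0,1)$ with the following properties.
\begin{enumerate}
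\item[(i)] For every integer $j\ge1$, $\E[P^j]=m_j$ and $1-\E[\Theta^j]=m_j/m_{j-1}=\omega(j)m_{j-1}/\sigma_\delta$.
\item[(ii)] $\sigma_\delta\le(1+2\delta)\sigma$, $\E[\log(1/P)]\le2$, $\E[\Theta^j]\le2/(j+2)$, and $1\le Z\le8$ on $[0,1]$.
\item[(iii)] $\E[Z(P)]=2$, and $Z(p)-\E[Z(\Theta p)]=pZ(p)/2$ for $p\in[0,1]$.
\item[(iv)] If $Q:[0,1]\to\mathbb R$ is measurable and $(Q(p)-Q(0))/p$ is bounded on $(0,1]$, then
\[
\E\Big[\frac{Q(P)-Q(\Theta P)}{P}\Big]=\E[Q(P)]-Q(0).
\]
\end{enumerate}
\end{lemma}

For $\delta=0$, part (i) contains the recurrence $\sigma m_j=jm_{j-1}^2$ with $m_0=1$. If $\sigma$ were replaced by any smaller positive number, the solution would diverge and could not be a sequence of moments on $[0,1]$. This is how Somos's constant enters the problem.

From now on the policy uses these $P$, $\Theta$ and $Z$. Let $W_i\in\A$ be the mean of one run, conditional on the data and on the drawn index being $i$. The policy is a Monte Carlo approximation of $W=\sum_iw_iW_i$. We will see that, for nonempty $T$, the component $[W_i]_T$ is the same for all $i\in T$. Call it $H_T$, and define
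\[
\mathcal E=\sum_{i=1}^nw_i\,\E\big[\ell(W_i,y_i)-\ell(a^*,y_i)\big],\qquad
\V_r=\sum_{T\ne\emptyset}|T|^r\,\E\|H_T\|^2\quad(r=1,2).
\]
The quantity $\mathcal E$ is an in-sample excess loss and may be negative. The quantities $\V_1$ and $\V_2$ measure sensitivity to the data. Together they control the regret.

\begin{proposition}\label{prop:stability}
Under the local condition,
\[
\E[R(W,F_0)]\le\sum_iw_id_i+\mathcal E+\|w\|_2\sqrt{\V_1}+\|w\|_\infty\sqrt{\V_2}.
\]
If $F_0=\dots=F_n$ and $w$ is uniform, then $\E[R(W,F_0)]\le\mathcal E+\frac{\sqrt{n+1}}{n}\sqrt{\V_1}$.
\end{proposition}

The next inequality is the core of the analysis. It shows that the policy can be very sensitive to the data only when its in-sample loss is correspondingly low.

\begin{proposition}\label{prop:tradeoff}
For any independent samples and any fixed $a^*\in\A$,
\[
\frac{\bar Z^2}{\sigma_\delta}\,(\V_1+\delta\V_2)+2\eta\bar Z\,\mathcal E\ \le\ 1+\frac{2^{14}}{M\tau}.
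\]
\end{proposition}

As $\tau\to0$ and $M\tau\to\infty$, the case $\delta=0$ becomes $\V_1\le\kappa^2-\sigma\eta\,\mathcal E$. Combining the two propositions and optimizing over $\eta$ gives our guarantee.

\begin{proposition}\label{prop:upper}
For every $\alpha>0$ there is a constant $C_\alpha$ such that the following holds for all $n$ and $w$. The remaining parameters of Recursive Weighted ERM can be chosen, as functions of $\alpha$ and $w$ only, so that in every convex decision problem
\begin{equation}\label{eq:upper}
\Reg_n(\pi,\mathbf x)\le\sum_{i=1}^nw_id_i+(1+\alpha)\,\kappa\,\big(\|w\|_2+\sqrt2\,\|w\|_\infty\big).
\end{equation}
For uniform $w$, they can also be chosen so that the expected regret is at most $(1+\alpha)\kappa\sqrt{n+1}/n$ whenever $F_0=\dots=F_n$. In both cases the policy solves at most $C_\alpha n$ problems of the form \eqref{eq:fit} in expectation.
\end{proposition}

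At any fixed relative accuracy, the policy therefore needs only $O(n)$ strongly convex solves. The constant $C_\alpha$ that our proof gives is very large, and we make no claim about practical running time.

To choose the weights, let $h=h(\mathbf x)$ be the unique solution of
\begin{equation}\label{eq:h}
\sum_{i=1}^n\big((h-d_i)^+\big)^2=\kappa^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_iw_i(h-d_i)\le\kappa\|w\|_2$, with equality when $w_i\propto(h-d_i)^+$. These triangular weights thus minimize $\sum_iw_id_i+\kappa\|w\|_2$, and the minimum is $h$.

\subsection{Lower bounds and the minimax regret}\label{sec:lower}

In our hard instances, each sample is a block of exact linear measurements of the optimal action. The blocks are indexed by a finite set of \emph{labels}.

Let $\mathcal D$ be a family of sets of labels, which represent the possible datasets. Let $\mathcal T$ consist of all subsets of members of $\mathcal D$. Choose numbers $c_T>0$ for $T\in\mathcal T$, with $c_\emptyset=1$. We work in $E\oplus\mathbb R^{N'}$, where $E$ has an orthonormal basis $(e_T)_{T\in\mathcal T}$ and $N'\ge1$. For $D\in\mathcal D$ and a label $k\notin D$, set
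\begin{equation}\label{eq:vg}
v_D=\sum_{T\subseteq D}\sqrt{c_T}\,e_T,\qquad
g_{D,k}=v_D-\sum_{T\subseteq D:\ T\cup\{k\}\in\mathcal T}\frac{c_T}{\sqrt{c_{T\cup\{k\}}}}\;e_{T\cup\{k\}} .
\end{equation}
Let $\Pi_k$ be the orthogonal projection onto the subspace of $E$ orthogonal to all $v_{D'}$ with $k\in D'\in\mathcal D$. Nature selects an orthogonal matrix $O$, and the outcome with label $k$ is
\[
y^O_k=(O\Pi_kO^\top,\ O\Pi_ke_\emptyset).
\]
This is a projection together with the image of the unknown vector $Oe_\emptyset$ under it. At a point $z$, the residual of an outcome $(\Pi,b)$ is $\|\Pi z-b\|$. For $y_k^O$ it equals $\|\Pi_k(O^\top z-e_\emptyset)\|$.

\begin{lemma}\label{lem:hard}
Fix $D\in\mathcal D$.
\begin{enumerate}
\item[(i)] Let $\mathcal L$ be a set of $N$ labels, and let $\Gamma>0$ satisfy $\|g_{D,k}\|\le\Gamma$ for all $k\in\mathcal L\setminus D$. For every $O$ and every $z$ in the unit ball,
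\[
\frac1N\sum_{k\in\mathcal L}\|\Pi_k(O^\top z-e_\emptyset)\|\ \ge\ \frac{|\mathcal L\setminus D|}{N\,\Gamma}\big(1-\ip{Ov_D}{z}\big)-\frac2{\sqrt N}.
\]
\item[(ii)] Let $O$ be Haar distributed. Suppose that a vector $z$ in the unit ball and a matrix $B\succeq0$ with $\tr B\le1$ are computed from $(y_k^O)_{k\in D}$ and independent randomness. Then
\[
\E\ip{Ov_D}{z}=0,\qquad \E\ip{Ov_D}{BOv_D}\le\frac{\|v_D\|^2}{N'+1}.
\]
\end{enumerate}
\end{lemma}

Part (i) says that a good action must be aligned with $Ov_D$. Part (ii) says that the dataset $D$ gives no way to align with it. Nature should therefore choose $c$ to make $\|g_{D,k}\|$ small. Taking $c$ from the Taylor coefficients of $Z$ yields the lower bound in our first main result.

\begin{theorem}\label{thm:iid}
For every $n\ge1$,
\[
\frac{\kappa}{\sqrt{n+1/2}}\ \le\ \Reg_n^{\mathrm{iid}}\ \le\ \kappa\,\frac{\sqrt{n+1}}{n}.
\]
Consequently, for every $\epsilon>0$, the smallest $n\ge1$ with $\Reg_n^{\mathrm{iid}}\le\epsilon$ differs from $\lceil\sigma/(4\epsilon^2)\rceil$ by at most one.
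\end{theorem}

For general contexts, we give sample $i$ a share of the information proportional to $((h-d_i)^+)^2$. We also enlarge the action by a second-moment matrix, which lets a single bounded objective satisfy \eqref{eq:local} for all $i$ at once. This yields our second main result.

\begin{theorem}\label{thm:context}
For every $n\ge1$ and every configuration of contexts $\mathbf x$, the solution $h$ of \eqref{eq:h} satisfies
\[
h\,(1-3h^{2/3})\ \le\ \Reg_n^*(\mathbf x)\ \le\ h\,(1+3h).
\]
The upper bound is achieved by Recursive Weighted ERM with weights $w_i\propto(h-d_i)^+$.
\end{theorem}

The error terms depend on the contexts only through $h$. No regularity of the dissimilarities is required.

\begin{remark}[Two-sided condition]
All our upper bounds hold under the two-sided local condition, since it is stronger. Corollary~\ref{cor:equal} gives a lower bound under that condition when the dissimilarities are equal. For unequal dissimilarities, we prove the lower bound of Theorem~\ref{thm:context} only under \eqref{eq:local}.
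\end{remark}

\section{New Insights on the Learning Behavior of Algorithms}\label{sec:insights}

\subsection{Sample complexity and the value of reusing data}

Table~\ref{tab:samples} evaluates the two bounds of Theorem~\ref{thm:iid} and compares them with the tight guarantee $1/\sqrt{n+1}$ of SGD. For small targets, an optimal policy matches SGD with $\sigma/4\approx41.5\%$ of the data. Additional passes or computation cannot lower this figure. The obstruction already appears in the simple task of solving a consistent linear system from random blocks of equations.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
 &\multicolumn{4}{c}{Regret target (as \% of $G\rho$)}\\
\cline{2-5}
 &25\%&10\%&5\%&1\%\\
\hline
SGD&15&99&399&9,999\\
Sufficient for Recursive Weighted ERM&8&43&168&4,156\\
Necessary for every policy&7&42&166&4,154\\
\hline
\end{tabular}
\caption{\textbf{Number of i.i.d.\ samples for a guarantee in every convex decision problem.}}
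\label{tab:samples}
\end{table}

\subsection{Shape of the learning curve and the value of one sample}

By \eqref{eq:h}, the inequality $h\le\epsilon$ is equivalent to
\[
\sum_{i=1}^n\big((1-d_i/\epsilon)^+\big)^2\ \ge\ \frac{\sigma}{4\epsilon^2}.
\]
The right side is the i.i.d.\ sample complexity. Up to the error terms in Theorem~\ref{thm:context}, each sample therefore contributes additively toward the target. For instance, four samples at dissimilarity $\epsilon/2$ replace one perfectly relevant sample, and samples at dissimilarity $\epsilon$ or more contribute nothing.

When all dissimilarities are equal, a simpler argument gives a finer lower bound.

\begin{corollary}\label{cor:equal}
If $d_1=\dots=d_n=\zeta\in(0,1)$, then under either version of the local condition,
\[
\zeta+\frac{(1-\zeta)\,\kappa}{\sqrt{n+1/2}}\ \le\ \Reg_n^*(\mathbf x)\ \le\ \zeta+\frac{\kappa}{\sqrt n}+\frac1n .
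\]
\end{corollary}

For the Newsvendor, \citet{BMM23} observe numerically that the best achievable regret is essentially flat beyond a small effective sample size. Corollary~\ref{cor:equal} shows that this does not extend to the convex class, where the gap to the limit $\zeta$ remains of order $1/\sqrt n$.

\subsection{Application to distributions that drift over time}

Suppose that sample $i$ was collected $i$ periods ago and that $d_i=i\Delta$ for some $\Delta>0$.

\begin{corollary}\label{cor:drift}
Let $h_0=(3\sigma\Delta/4)^{1/3}\approx1.076\,\Delta^{1/3}$. If $n\ge h_0/\Delta$, then $h_0\le h(\mathbf x)\le h_0+\Delta$. Hence $\Reg_n^*(\mathbf x)=(1+o(1))\,h_0$ as $\Delta\to0$, uniformly over such $n$.
\end{corollary}

The weights of Theorem~\ref{thm:context} decrease linearly with the age of the sample and reach zero after about $1.076\,\Delta^{-2/3}$ periods.

\section{Conclusion}

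Sharp characterizations of the value of data extend well beyond the Newsvendor. For the class of convex Lipschitz problems, we determined the i.i.d.\ sample complexity to within one sample, and the minimax regret of every configuration of contexts to within a vanishing relative error. One sequence, defined by Somos's recurrence, governs both the policy and the hardest instances.

Several questions remain. Our hard instances have very high dimension, and the sharp value in a fixed dimension is open. So is the value for unequal dissimilarities under the two-sided condition. It would also be useful to find a cheaper policy with the same guarantee, and to carry the analysis over to strongly convex losses and to other norms.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2012)]{ABRW12} Agarwal, A., Bartlett, P.~L., Ravikumar, P. and Wainwright, M.~J. (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Transactions on Information Theory} 58(5).
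\bibitem[Allen-Zhu(2018)]{AZ18} Allen-Zhu, Z. (2018). How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}.
\bibitem[Anava and Levy(2016)]{AL16} Anava, O. and Levy, K. (2016). $k^*$-nearest neighbors: From global to local. \emph{NeurIPS}.
\bibitem[Barve and Long(1997)]{BL97} Barve, R.~D. and Long, P.~M. (1997). On the complexity of learning from drifting distributions. \emph{Information and Computation} 138(2).
\bibitem[Besbes et~al.(2015)]{BGZ15} Besbes, O., Gur, Y. and Zeevi, A. (2015). Non-stationary stochastic optimization. \emph{Operations Research} 63(5).
\bibitem[Besbes et~al.(2022)]{BMM22} Besbes, O., Ma, W. and Mouchtaki, O. (2022). Beyond IID: Data-driven decision making in heterogeneous environments. arXiv:2206.09642.
\bibitem[Besbes et~al.(2023)]{BMM23} Besbes, O., Ma, W. and Mouchtaki, O. (2023). From contextual data to newsvendor decisions: On the actual performance of data-driven algorithms. arXiv preprint, revised September 2025.
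\bibitem[Besbes and Mouchtaki(2023)]{BM23} Besbes, O. and Mouchtaki, O. (2023). How big should your data really be? Data-driven newsvendor: Learning one sample at a time. \emph{Management Science} 69(10).
\bibitem[Besbes and Rieger(2026)]{BR26} Besbes, O. and Rieger, A. (2026). Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.
\bibitem[Bousquet and Elisseeff(2002)]{BE02} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research} 2.
\bibitem[Breiman(1996)]{Breiman96} Breiman, L. (1996). Bagging predictors. \emph{Machine Learning} 24.
\bibitem[Buja and Stuetzle(2006)]{BS06} Buja, A. and Stuetzle, W. (2006). Observations on bagging. \emph{Statistica Sinica} 16.
\bibitem[Burla and Livni(2026)]{BL26} Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.
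\bibitem[Carmon et~al.(2023)]{CLY23} Carmon, D., Livni, R. and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
\bibitem[Drori and Teboulle(2016)]{DT16} Drori, Y. and Teboulle, M. (2016). An optimal variant of Kelley's cutting-plane method. \emph{Mathematical Programming} 160. arXiv:1409.2636.
\bibitem[Efron and Stein(1981)]{ES81} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9(3).
\bibitem[Feldman(2016)]{Feldman16} Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}.
\bibitem[Finch(2003)]{Finch03} Finch, S.~R. (2003). \emph{Mathematical Constants}. Cambridge University Press.
\bibitem[Grimmer and Shen(2026)]{GS26} Grimmer, B. and Shen, Q. (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
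\bibitem[Hoeffding(1948)]{Hoeffding48} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19(3).
\bibitem[Konstantinov and Lampert(2019)]{KL19} Konstantinov, N. and Lampert, C. (2019). Robust learning from untrusted sources. \emph{ICML}.
\bibitem[Kumar and Mouchtaki(2026)]{KM26} Kumar, R. and Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.
\bibitem[Mohri and Mu\~noz Medina(2012)]{MM12} Mohri, M. and Mu\~noz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. \emph{ALT}.
\bibitem[Nemirovski et~al.(2009)]{NJLS09} Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization} 19(4).
\bibitem[Nemirovski and Yudin(1983)]{NY83} Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
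\bibitem[Schilling et~al.(2012)]{SSV12} Schilling, R.~L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd edn. De Gruyter.
\bibitem[Shalev-Shwartz et~al.(2009)]{SSSS09} Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2009). Stochastic convex optimization. \emph{COLT}.
\bibitem[Soloff et~al.(2024)]{SBW24} Soloff, J.~A., Barber, R.~F. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research} 25.
\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}

\section{Proofs of Results Presented in Section~\ref{sec:upper}}

We use the following consequence of the Nevanlinna--Pick characterization of complete Bernstein functions \citep[Theorem~6.2]{SSV12}. Suppose that $\phi:(0,\infty)\to[0,\infty)$ has a finite limit at $0$ and extends analytically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}\phi\ge0$ on the upper half-plane. Then there are $c_0,c_1\ge0$ and a positive measure $\nu$ on $(0,\infty)$ such that
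\begin{equation}\label{eq:bernstein}
\phi(z)=c_0+c_1z+\int(1-e^{-zt})\,\nu(dt),\qquad z>0.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:laws}}]
\emph{Part (i).} We have $m_j=\sigma_\delta\prod_k\omega(j+k)^{-2^{-k}}$. Squaring the formula for $m_{j-1}$ and shifting the index gives
\begin{equation}\label{eq:recurrence}
\omega(j)\,m_{j-1}^2=\sigma_\delta\,m_j .
\end{equation}
Let $\mathcal C=\{0,1/\delta\}$ if $\delta>0$, and $\mathcal C=\{0\}$ if $\delta=0$. Then $\omega(z)$ is a constant multiple of $\prod_{c\in\mathcal C}(z+c)$. For $k\ge1$ and $c\in\mathcal C$, let $X_{k,c}$ be independent Gamma variables with shape $2^{-k}$ and rate $k+c$. Their sum has mean at most $2$. Set $P=\exp(-\sum_{k,c}X_{k,c})$. Since $\E[e^{-jX_{k,c}}]=\big(\frac{k+c}{j+k+c}\big)^{2^{-k}}$, we get $\E[P^j]=m_j$.

To construct $\Theta$, define with principal powers
\[
\phi(z)=\prod_{k\ge1}\prod_{c\in\mathcal C}\Big(\frac{z+c}{z+c+k}\Big)^{2^{-k-1}}.
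\]
The product converges locally uniformly on $\mathbb C\setminus(-\infty,0]$. Each fraction maps the upper half-plane into itself, and the exponents sum to at most one. Hence $\operatorname{Im}\phi\ge0$ there. For real $z>0$, the weighted AM--GM inequality and $\sum_kk2^{-k}=2$ give
\begin{equation}\label{eq:phibounds}
\frac{z}{z+2}\le\prod_{k\ge1}\Big(\frac z{z+k}\Big)^{2^{-k}}\le\phi(z)\le\Big(\frac z{z+1}\Big)^{1/4}.
\end{equation}
Thus $\phi(0+)=0$ and $\phi(\infty)=1$. So \eqref{eq:bernstein} holds with $c_0=c_1=0$ and with $\nu$ a probability measure. Let $-\log\Theta$ have law $\nu$, independently of $P$. Then $1-\E[\Theta^j]=\phi(j)$. Finally, $\phi(j)^2=\omega(j)m_j/\sigma_\delta=(m_j/m_{j-1})^2$ by \eqref{eq:recurrence}. Together with \eqref{eq:recurrence}, this proves (i).

\emph{Part (ii).} By weighted AM--GM, $\sigma_\delta/\sigma=\prod_k(1+\delta k)^{2^{-k}}\le1+2\delta$. The bound on $\E[\log(1/P)]$ was noted above, and the bound on $\E[\Theta^j]$ follows from \eqref{eq:phibounds}. Moreover, $m_j=\prod_{i=1}^j\phi(i)\ge1/\binom{j+2}2$. Hence $1\le Z(p)\le\sum_j\binom{j+2}22^{-j}=8$.

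\emph{Part (iii).} Termwise, $\E[Z(P)]=\sum_j2^{-j}=2$ and
\[
Z(p)-\E[Z(\Theta p)]=\sum_{j\ge1}\frac{(p/2)^j\phi(j)}{m_j}=\sum_{j\ge1}\frac{(p/2)^j}{m_{j-1}}=\frac p2Z(p).
\]

\emph{Part (iv).} Write $Q(p)=Q(0)+pq(p)$ with $q$ bounded. The claim becomes
\[
\E[q(P)]=\E[\Theta q(\Theta P)]+\E[Pq(P)].
\]
For $q(p)=p^{j-1}$ this reads $m_{j-1}=(1-\phi(j))m_{j-1}+m_j$, which holds by (i). Each side integrates $q$ against a finite measure on $[0,1]$. These measures have the same moments, so they are equal.
\end{proof}

\noindent\textbf{Preliminaries on the policy.}
A call at depth $k$ of the recursion solves \eqref{eq:fit} only if the product of the $k$ copies of $\Theta$ along its path exceeds $\tau$. By Markov's inequality and Lemma~\ref{lem:laws}(ii), the expected number of solves triggered by one call of $\Fit$ is at most
\begin{equation}\label{eq:size}
\sum_{k\ge0}M^k\,\tau^{-4M}\,\big(\E[\Theta^{4M}]\big)^k\le2\tau^{-4M}.
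\end{equation}
In particular, the recursion terminates almost surely.

The \emph{internal randomness}, meaning all the rates and subsets drawn, is independent of the data. Hoeffding components are always taken with respect to the data, with the internal randomness held fixed. For $p\in[0,1]$, let $S_p$ contain each index independently with probability $p$, and let $U_p=\Fit(p,S_p)$. Forcing $i$ into the subsample is the same as conditioning on $i\in S_p$. Hence, for bounded $f$, which may depend on $\mathbf y$, a run with index $i$ satisfies
\begin{equation}\label{eq:run}
\E[f(\text{run})\mid\mathbf y,i]=\frac1{\bar Z}\,\E\Big[\frac{Z(P)}P\one\{P>\tau,\ i\in S_P\}\,f(U_P)\ \Big|\ \mathbf y\Big].
\end{equation}
For nonempty $T$, the component $[U_p]_T$ vanishes unless $T\subseteq S_p$ and $p>\tau$. Taking components in \eqref{eq:run}, we obtain for every $i\in T$
\begin{equation}\label{eq:HT}
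[W_i]_T=\frac1{\bar Z}\,\E\Big[\frac{Z(P)}P\one\{T\subseteq S_P\}\,[U_P]_T\ \Big|\ \mathbf y\Big].
\end{equation}
The right side does not depend on $i$, so $H_T$ is well defined.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:stability}}]
Let $V_i=\E_iW_i\in\A$, so that $W_i-V_i=\sum_{T\ni i}H_T$. The function $R(\cdot,F_0)$ is convex and $1$-Lipschitz. Together with \eqref{eq:local}, this gives
\[
R(W,F_0)\le\Big\|\sum_iw_i(W_i-V_i)\Big\|+\sum_iw_i\big(L(V_i,F_i)-L(a^*,F_i)+d_i\big).
\]
Since $V_i$ does not depend on $y_i$,
\[
\E[L(V_i,F_i)]=\E[\ell(V_i,y_i)]\le\E[\ell(W_i,y_i)]+\E\|W_i-V_i\|.
\]
By orthogonality, $\sum_i\E\|W_i-V_i\|^2=\V_1$. Hence $\sum_iw_i\E\|W_i-V_i\|\le\|w\|_2\sqrt{\V_1}$. Likewise,
\[
\E\Big\|\sum_iw_i(W_i-V_i)\Big\|^2=\sum_{T\neq\emptyset}\Big(\sum_{i\in T}w_i\Big)^2\E\|H_T\|^2\le\|w\|_\infty^2\V_2 .
\]
These bounds prove the first claim.

For the second claim, draw $y_0\sim F_0$ independently of the data. Let a superscript $(i)$ indicate that $y_i$ is replaced by $y_0$, and put $W'=\frac1n\sum_iW_i^{(i)}$. By convexity and exchangeability, $\E[\ell(W',y_0)]\le\frac1n\sum_i\E[\ell(W_i,y_i)]$. Therefore $\E[R(W,F_0)]\le\mathcal E+\E\|W-W'\|$. Next,
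\[
n(W-W')=\sum_{T\ne\emptyset}|T|\,H_T-\sum_{S\subsetneq[n]}\ \sum_{i\in[n]\setminus S}H_{S\cup\{i\}}^{(i)} .
\]
In the Hoeffding decomposition for $(y_0,\dots,y_n)$, the inner sum belongs to the component indexed by $S\cup\{0\}$. It has $n-|S|$ terms. Orthogonality and the Cauchy--Schwarz inequality give
\[
n^2\,\E\|W-W'\|^2\le\sum_{T\ne\emptyset}\big(|T|^2+|T|(n-|T|+1)\big)\E\|H_T\|^2=(n+1)\V_1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:tradeoff}}]
Write $\phi(j)=1-\E[\Theta^j]$ and $\V=\V_1+\delta\V_2=\sum_{T\ne\emptyset}\omega(|T|)\E\|H_T\|^2$.

\emph{Step 1: the effect of averaging over subsamples.} Let $|T|=j\ge1$. We have $\E[P^{-1}\one\{T\subseteq S_P\}]=m_{j-1}$. Applying the Cauchy--Schwarz inequality to \eqref{eq:HT} gives
\[
\bar Z^2\,\E\|H_T\|^2\le m_{j-1}\,\E\Big[\frac{Z(P)^2}P\,\|[U_P]_T\|^2\Big].
\]
Multiply by $\omega(j)/\sigma_\delta$, use Lemma~\ref{lem:laws}(i), and sum over $T$:
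\begin{equation}\label{eq:step1}
\frac{\bar Z^2}{\sigma_\delta}\V\le\E\Big[\frac{Z(P)^2}P\sum_{T\ne\emptyset}\phi(|T|)\,\|[U_P]_T\|^2\Big].
\end{equation}

\emph{Step 2: comparison with a smaller subsample.} Fix $p>\tau$, and let $(\Theta_1,S^1,u_1)$ be the first recursive call made in computing $U_p$. Let $U_p'$ be the output when all the internal randomness of that call, including $\Theta_1$ and $S^1$, is redrawn independently given $S_p$. Then $U_p'$ has the same law as $U_p$, jointly with $S_p$ and the data. For $p\le\tau$, set $U_p'=u_1=0$ and let $\Theta_1$ be a copy of $\Theta$. Define
\[
\Psi(p)=\E\big\|Z(p)(U_p'-a^*)-Z(\Theta_1p)(u_1-a^*)\big\|^2 .
\]
Let $p>\tau$. If $T\not\subseteq S^1$, then $[u_1]_T=0$, so the $T$-component of the vector inside the norm is $Z(p)[U_p']_T$. Given $S_p\supseteq T$, the data, and the internal randomness of $U'_p$, the event $T\not\subseteq S^1$ has probability $\phi(|T|)$. By orthogonality,
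\[
\Psi(p)\ge Z(p)^2\sum_{T\ne\emptyset}\phi(|T|)\,\E\|[U_p]_T\|^2 .
\]
This also holds for $p\le\tau$, where the right side is zero. Thus \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
\frac{\bar Z^2}{\sigma_\delta}\V\le\E\big[\Psi(P)/P\big].
\end{equation}

\emph{Step 3: an exact cancellation.} For scalars $z,z_1$ and vectors $e,e_1$,
\[
\|ze-z_1e_1\|^2=2zz_1\ip{e}{e-e_1}+2z(z-z_1)\|e\|^2-z^2\|e\|^2+z_1^2\|e_1\|^2 .
\]
Apply this with $z=Z(p)$, $z_1=Z(\Theta_1p)$, $e=U_p'-a^*$ and $e_1=u_1-a^*$. Put
\[
Q(p)=Z(p)^2\,\E\|U_p-a^*\|^2,\qquad J(p)=\E\big[Z(\Theta_1p)\ip{U_p'-a^*}{U_p'-u_1}\big].
\]
Because $\Theta_1$ is independent of $U_p'$, Lemma~\ref{lem:laws}(iii) shows that the second term has mean $pQ(p)$. Given $\Theta_1=t$, the vector $u_1$ has the law of $U_{tp}$, so the last term has mean $\E[Q(\Theta p)]$. Hence
\[
\Psi(p)=2Z(p)J(p)+pQ(p)-\big(Q(p)-\E[Q(\Theta p)]\big).
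\]
The function $Q$ is bounded and equals $Z(p)^2\|a^*\|^2$ on $[0,\tau]$, so Lemma~\ref{lem:laws}(iv) applies. It gives
\begin{equation}\label{eq:step3}
\E\big[\Psi(P)/P\big]=\|a^*\|^2+2\,\E\big[Z(P)J(P)/P\big].
\end{equation}

\emph{Step 4: optimality of each fit.} We have $J(p)=0$ for $p\le\tau$. For $p>\tau$, the optimality condition for \eqref{eq:fit}, tested against $a^*$, gives
\[
\frac1M\sum_{l=1}^MZ(\Theta_lp)\ip{U_p-a^*}{U_p-u_l}\le-\eta\sum_{i\in S_p}w_i\big(\ell(U_p,y_i)-\ell(a^*,y_i)\big).
\]
By symmetry, the $M$ summands on the left have the same expectation. It remains to replace $U_p$ by $U_p'$ in the first of them.

These two points minimize $1$-strongly convex objectives. Since $Z\le8$, the difference of the objectives is $(32/M)$-Lipschitz on the unit ball. Adding the two strong convexity inequalities gives $\|U_p-U_p'\|\le32/M$. The map $a\mapsto\ip{a-a^*}{a-u_1}$ is $4$-Lipschitz on the unit ball. Therefore
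\[
J(p)\le-\eta\,\E\Big[\sum_{i\in S_p}w_i\big(\ell(U_p,y_i)-\ell(a^*,y_i)\big)\Big]+\frac{2^{10}}M .
\]
By \eqref{eq:run} and Jensen's inequality,
\[
\E\Big[\frac{Z(P)}P\one\{P>\tau,\ i\in S_P\}\big(\ell(U_P,y_i)-\ell(a^*,y_i)\big)\Big]\ge\bar Z\,\E\big[\ell(W_i,y_i)-\ell(a^*,y_i)\big].
\]
Consequently $2\,\E[Z(P)J(P)/P]\le-2\eta\bar Z\mathcal E+2^{14}/(M\tau)$. Combining this with \eqref{eq:step2}, \eqref{eq:step3} and $\|a^*\|\le1$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
In the i.i.d.\ case, take $\delta=0$, $s=\sqrt{n+1}/n$ and $d_i=0$. In the general case, take
\[
\delta=\frac{\|w\|_\infty}{\sqrt2\,\|w\|_2}\in(0,1),\qquad s^2=\|w\|_2^2+\frac{\|w\|_\infty^2}{\delta}=(1+2\delta)\|w\|_2^2 .
\]
Let $\V=\V_1+\delta\V_2$. In both cases, Proposition~\ref{prop:stability} and the Cauchy--Schwarz inequality give $\E[R(W,F_0)]\le\sum_iw_id_i+\mathcal E+s\sqrt\V$. Choose $\eta=1/(s\sqrt{\sigma_\delta})$ and let $\xi=2^{14}/(M\tau)$. By AM--GM and Proposition~\ref{prop:tradeoff},
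\[
\mathcal E+s\sqrt\V\le\mathcal E+\frac{\bar Z\V}{2\eta\sigma_\delta}+\frac{\eta\sigma_\delta s^2}{2\bar Z}
\le\frac{1+\xi}{2\eta\bar Z}+\frac{\eta\sigma_\delta s^2}{2\bar Z}
=\frac{2+\xi}{\bar Z}\cdot\frac{s\sqrt{\sigma_\delta}}2 .
\]
Lemma~\ref{lem:laws}(ii)--(iii) and Markov's inequality give $\bar Z\ge2-16/\log(1/\tau)$. We can therefore choose $\tau$ and then $M$, depending only on $\alpha$, so that $\bar Z>0$ and $(2+\xi)/\bar Z\le1+\alpha/2$.

Given the data, the $K$ runs are i.i.d.\ in the unit ball with mean $W$. Playing their average adds at most $K^{-1/2}$ to the expected regret. Since $s\ge n^{-1/2}$ and $\sigma_\delta\ge1$, the choice $K=\lceil16n/\alpha^2\rceil$ makes this at most $\frac\alpha2\cdot\frac{s\sqrt{\sigma_\delta}}2$. The expected regret is then at most $\sum_iw_id_i+(1+\alpha)s\sqrt{\sigma_\delta}/2$.

In the i.i.d.\ case, $s\sqrt{\sigma_\delta}/2=\kappa\sqrt{n+1}/n$. In the general case, Lemma~\ref{lem:laws}(ii) gives
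\[
s\sqrt{\sigma_\delta}/2\le\kappa(1+2\delta)\|w\|_2=\kappa\big(\|w\|_2+\sqrt2\|w\|_\infty\big).
\]
By \eqref{eq:size}, the expected number of solves is at most $2\tau^{-4M}K\le C_\alpha n$.
\end{proof}

\section{Proofs of Results Presented in Section~\ref{sec:lower}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hard}}]
\emph{Part (i).} Let $k\notin D$ and $k\in D'\in\mathcal D$. For $T\subseteq D$, we have $T\cup\{k\}\subseteq D'$ exactly when $T\subseteq D\cap D'$, and in that case $T\cup\{k\}\in\mathcal T$. Hence
\[
\ip{g_{D,k}}{v_{D'}}=\sum_{T\subseteq D\cap D'}c_T-\sum_{T\subseteq D\cap D'}c_T=0 .
\]
Thus $g_{D,k}$ lies in the range of $\Pi_k$. Set $u=e_\emptyset-O^\top z$. Then $\|\Pi_ku\|\ge\ip{g_{D,k}}{u}/\Gamma$ for $k\in\mathcal L\setminus D$.

The vectors $g_{D,k}-v_D$, for $k\in\mathcal L\setminus D$, are orthogonal to one another and to $v_D$. Each has norm at most $\Gamma$, so their sum has norm at most $\Gamma\sqrt N$. Also, $\|u\|\le2$ and $\ip{v_D}{u}=1-\ip{Ov_D}{z}$. Summing over $k\in\mathcal L\setminus D$ and dropping the remaining nonnegative terms proves (i).

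\emph{Part (ii).} Let $Y=\operatorname{span}(v_D)\oplus\mathbb R^{N'}$. Independently of everything else, let $O'$ act as a Haar orthogonal transformation on $Y$ and as the identity on $Y^\perp$. For $k\in D$, the range of $\Pi_k$ lies in $Y^\perp$. So $O'\Pi_k=\Pi_k=\Pi_k(O')^\top$, and therefore $y_k^{OO'}=y_k^O$.

Since $OO'$ is also Haar distributed, $(Ov_D,z,B)$ has the same law as $(OO'v_D,z,B)$. Given $(O,z,B)$, the vector $OO'v_D$ is uniform on the sphere of radius $\|v_D\|$ in a subspace of dimension $N'+1$. Its mean is zero and its second-moment matrix is at most $\|v_D\|^2I/(N'+1)$. Both claims follow.
\end{proof}

In the next two proofs, $b_j=2^{-j}/m_j$ denotes the $j$th Taylor coefficient of $Z$ for $\delta=0$. Weighted AM--GM gives $\sigma/m_j=\prod_k(j+k)^{2^{-k}}\le j+2$. Together with \eqref{eq:recurrence}, this shows that
\begin{equation}\label{eq:b}
b_0=1,\qquad b_j\le\frac{(j+2)2^{-j}}{\sigma},\qquad \frac{b_j^2}{(j+1)\,b_{j+1}}=\frac{2^{1-j}}\sigma .
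\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iid}}]
The upper bound follows from Proposition~\ref{prop:upper} by letting $\alpha\to0$.

For the lower bound, use the label set $\mathcal L=[N]$ with $N>n$. Let $\mathcal D$ consist of all $n$-element subsets, and take $c_T=b_{|T|}/\binom n{|T|}$ and $N'=1$. By \eqref{eq:vg} and \eqref{eq:b},
\begin{align*}
\|g_{D,k}\|^2&=\sum_{j=0}^nb_j+\sum_{j=0}^{n-1}\frac{n-j}{j+1}\,\frac{b_j^2}{b_{j+1}}
\le\frac1\sigma\Big(\sum_{j=0}^n(j+2)2^{-j}+\sum_{j=0}^{n-1}(n-j)2^{1-j}\Big)\\
&=\frac1\sigma\Big(\big(6-(n+4)2^{-n}\big)+\big(4n-4+2^{2-n}\big)\Big)\le\frac{4n+2}\sigma=:\Gamma^2 .
\end{align*}
Let $\A$ be the unit ball, let the outcomes be the pairs $y_k^O$, and let the loss be the residual $\ell(z,(\Pi,b))=\|\Pi z-b\|$. This is a convex decision problem. Let $F^O$ be the law of $y_k^O$ for a uniform label $k$. The action $Oe_\emptyset$ has zero loss, so $R(z,F^O)$ is the left side of Lemma~\ref{lem:hard}(i).

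Fix any policy, and draw $O$ from the Haar measure independently of the $n$ labels. With probability at least $1-n^2/N$ the labels are distinct and form a set $D\in\mathcal D$. Conditional on such labels, the two parts of Lemma~\ref{lem:hard} show that the expected regret is at least $(1-n/N)/\Gamma-2/\sqrt N$. Otherwise the regret is nonnegative. The worst case over $O$ is at least the average. Letting $N\to\infty$ gives $\Reg_n^{\mathrm{iid}}\ge1/\Gamma=\kappa/\sqrt{n+1/2}$.

Finally, let $t=\kappa^2/\epsilon^2$. If $\Reg_n^{\mathrm{iid}}\le\epsilon$, then $n\ge t-1/2$, and hence $n\ge\lceil t\rceil-1$. Conversely, $n=\lceil t\rceil+1$ suffices because $n^2/(n+1)>n-1\ge t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:context}}]
Let $r_i=(h-d_i)^+$, so that $\|r\|_2=\kappa$ and $\|r\|_\infty\le h$.

\emph{Step 1: the upper bound.} For $w=r/\|r\|_1$ we have $\sum_iw_id_i+\kappa\|w\|_2=h$. Since $\kappa^2\le\|r\|_1\|r\|_\infty$, we also have $\|w\|_\infty\le h^2/\kappa^2$. As $\alpha\to0$, the right side of \eqref{eq:upper} tends to at most $h+\sqrt2h^2/\kappa<h+3h^2$. A small enough $\alpha$ gives the claim.

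For the lower bound, put $\beta=h^{2/3}$. We may assume $\beta<1/3$, since otherwise there is nothing to prove.

\emph{Step 2: the vectors.} Let $\mathcal I=\{i:r_i>0\}$ and $\theta_i=r_i^2/\kappa^2$, so that $\sum_{i\in\mathcal I}\theta_i=1$. Give each $i\in\mathcal I$ its own set $\mathcal L_i$ of $N\ge2$ labels, with these sets disjoint. Let $\mathcal D$ consist of the sets with exactly one label from each $\mathcal L_i$. For $T\in\mathcal T$ of size $j$, define
\[
c_T=j!\,b_j\prod_{i:\,T\cap\mathcal L_i\ne\emptyset}\theta_i .
\]
The multinomial theorem gives $j!\sum_{S\subseteq\mathcal I,|S|=j}\prod_{i\in S}\theta_i\le1$. By \eqref{eq:b}, it follows that $\|v_D\|^2\le\sum_jb_j\le6/\sigma<4$. Similarly, for $k\in\mathcal L_i\setminus D$,
\begin{equation}\label{eq:gnorm}
\|g_{D,k}\|^2\le4+\frac1{\theta_i}\sum_{j\ge0}\frac{b_j^2}{(j+1)b_{j+1}}=4+\frac4{\sigma\theta_i}=4+\frac1{r_i^2}\le\frac{1+4h^2}{r_i^2}.
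\end{equation}

\emph{Step 3: the decision problem.} With $z\in E\oplus\mathbb R^{N'}$ and $B$ a symmetric matrix on that space, let
\[
\A=\Big\{a=\big(\sqrt{1-\beta}\,z,\ \sqrt\beta\,B\big):\ B\succeq zz^\top,\ \tr B\le1\Big\}.
\]
This set is compact and convex. It lies in the unit ball because $\|z\|\le1$ and $\|B\|\le1$. Define
\[
\gamma=\Big(1-\frac1N\Big)\sqrt{\frac{1-\beta}{1+4h^2}},\qquad
\Lambda_O(a)=\max_{D\in\mathcal D}\Big(1-2\beta-\frac{\ip{Ov_D}{BOv_D}}{4\beta}\Big)^+\in[0,1].
\]
There are three kinds of outcomes:
\begin{itemize}
\item a pair $(\Pi,b)$ of the form $y_k^O$, with loss $\sqrt{1-\beta}\,\|\Pi z-b\|$;
\item a null outcome, with loss zero;
\item an orthogonal matrix $O$, with loss $\gamma h\Lambda_O(a)$.
\end{itemize}
All these losses are convex in $a$, and the first two are $1$-Lipschitz. The third has Lipschitz constant at most $h\max_D\|v_D\|^2/(4\beta^{3/2})\le1$.

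Given $O$, let $F_0$ be the point mass at the outcome $O$. For $i\in\mathcal I$, let $F_i$ be the law of $y_k^O$ with $k$ uniform on $\mathcal L_i$. For $i\notin\mathcal I$, let $F_i$ be the point mass at the null outcome. Let $a^*$ correspond to $z=Oe_\emptyset$ and $B=zz^\top$. Since $\ip{v_D}{e_\emptyset}=1$ and $2\beta+1/(4\beta)>1$, we have $L(a^*,F_i)=0$ for all $i\ge0$. In particular, $R(a,F_0)=\gamma h\Lambda_O(a)$.

\emph{Step 4: the local condition.} Take $N$ large enough that $2/\sqrt N\le\gamma\beta r_i$ for all $i\in\mathcal I$. Fix $a\in\A$ and $D\in\mathcal D$, and let $t=\ip{Ov_D}{z}$. Then $\ip{Ov_D}{BOv_D}\ge t^2\ge4\beta(t-\beta)$. For $i\in\mathcal I$, Lemma~\ref{lem:hard}(i) and \eqref{eq:gnorm} give
\[
L(a,F_i)\ge\gamma r_i(1-t)-\frac2{\sqrt N}\ge\gamma r_i(1-\beta-t)\ge\gamma r_i\Big(1-2\beta-\frac{\ip{Ov_D}{BOv_D}}{4\beta}\Big).
\]
As $D$ is arbitrary and the losses are nonnegative, $L(a,F_i)\ge\gamma r_i\Lambda_O(a)$. This also holds for $i\notin\mathcal I$, where $r_i=0$. Since $0\le h-r_i\le d_i$ and $\gamma\Lambda_O\le1$,
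\[
R(a,F_0)=\gamma r_i\Lambda_O(a)+(h-r_i)\,\gamma\Lambda_O(a)\le L(a,F_i)-L(a^*,F_i)+d_i .
\]
Thus \eqref{eq:local} holds for every $O$.

\emph{Step 5: the regret of any policy.} Draw $O$ from the Haar measure and condition on the sampled labels, which form a set $D\in\mathcal D$. Bound $\Lambda_O$ below by the term indexed by $D$, without its positive part. By Lemma~\ref{lem:hard}(ii), every policy has expected regret at least
\[
\gamma h\Big(1-2\beta-\frac1{\beta(N'+1)}\Big).
\]
Let $N,N'\to\infty$. We have $h^2=\beta^3$, and $(1-\beta)(1+4\beta^3)\le1$ for $\beta<1/3$. So $\gamma$ tends to a limit of at least $1-\beta$. Hence $\Reg_n^*(\mathbf x)\ge h(1-\beta)(1-2\beta)\ge h(1-3\beta)$.
\end{proof}

\section{Proofs of Results Presented in Section~\ref{sec:insights}}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:equal}}]
The upper bound follows from \eqref{eq:upper} with uniform weights, since $\sqrt2\kappa<1$.

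For the lower bound, we extend the instance in the proof of Theorem~\ref{thm:iid}. Actions are now $(\sqrt{1-\zeta}\,z,\sqrt\zeta\,\lambda)$, with $z$ in the unit ball and $\lambda$ in the probability simplex of $\mathbb R^N$. Historical outcomes have law $F^O$ and loss $(1-\zeta)\|\Pi z-b\|$. The future outcome consists of a draw from $F^O$ and a fixed index $j\in[N]$, and has loss
\[
(1-\zeta)\|\Pi z-b\|+\zeta(1-\lambda_j).
\]
This loss is $\sqrt{1-\zeta}$-Lipschitz in the first block of the action and $\sqrt\zeta$-Lipschitz in the second, so it is $1$-Lipschitz. The minimal expected loss is zero. The difference $L(\cdot,F_0)-L(\cdot,F_i)=\zeta(1-\lambda_j)$ takes values in $[0,\zeta]$, so the two-sided condition holds.

Draw $O$ from the Haar measure and, independently, $j$ uniformly. The data are independent of $j$, so the second term contributes $\zeta(1-1/N)$ in expectation. The first term is bounded below as in the proof of Theorem~\ref{thm:iid}. Letting $N\to\infty$ gives the claim.
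\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:drift}}]
The function $t\mapsto((h_0-t)^+)^2$ is nonincreasing and $n\Delta\ge h_0$. Comparing sums with integrals gives
\[
\sum_{i=1}^n\big((h_0-i\Delta)^+\big)^2\ \le\ \frac1\Delta\int_0^{h_0}(h_0-t)^2\,dt\ \le\ \sum_{i=1}^n\big((h_0+\Delta-i\Delta)^+\big)^2 .
\]
The middle term equals $h_0^3/(3\Delta)=\kappa^2$. Hence $h_0\le h(\mathbf x)\le h_0+\Delta$. As $\Delta\to0$, both $h_0$ and $\Delta/h_0$ tend to zero, and Theorem~\ref{thm:context} gives the second claim.
\end{proof}

\end{document}
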